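# Nonlinear inverse problems with unknown operator: how many training pairs replace the model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study ill-posed inverse problems in which the forward operator $T$ is nonlinear and unknown. It is seen only through $N$ noisy training pairs, whose signals come from an arbitrary distribution on a Hölder ball. We assume that $T$ is analytic and has smooth outputs, as in the standard elliptic coefficient problems.

We prove that training data can replace knowledge of $T$. For every such operator and every bounded loss, one can attain the minimax risk of the problem with known $T$ and a deterministic data error, plus a remainder that we determine up to a factor $N^\varepsilon$. Neither injectivity nor stability is required. For Lipschitz stable problems this yields the minimax exponents in $N$ and in the test and training noise levels, and they are the same as for linear operators. In particular, the known-operator rate is reached in probability once $N$ slightly exceeds the number of resolvable coefficients of a single signal.

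If the inverse is also analytic, a ReLU network trained end to end attains this rate. If the inverse is only Hölder continuous, a polynomial rate remains possible, but kernel-type methods are limited to a logarithmic one.

## 1. Introduction

We wish to recover a function $f$ on the torus $\mathbb T^d$ from the observation

$$Y=Tf+\sigma W, \tag{1}$$

where $W$ is Gaussian white noise and $f$ lies in the Hölder ball $\mathcal C=\{f:\|f\|_{C^s}\le L\}$, $s>0$. The operator $T$ is unknown and may be nonlinear. In its place we are given $N\ge2$ signals $f_i$ together with

$$Y_i=Tf_i+\delta W_i,\qquad i=1,\dots,N. \tag{2}$$

The signals $f,f_1,\dots,f_N$ are drawn from an unknown distribution $\Pi$ on $\mathcal C$, about which nothing is assumed. All signals and noises are independent, and $\sigma,\delta\in[0,1]$ are known.

This formulation is due to del Álamo [4]. For linear, translation invariant, $\beta$-smoothing operators and $\delta=\sigma$, he gives a bound for trained U-nets of the form

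$$\mathbb E\|\hat f-f\|_{L^2}^2\lesssim \sigma^{\frac{4s}{2s+2\beta+d}}+N^{-\frac{s}{2s+2\beta+3d/2}}, \tag{3}$$

up to logarithms. The first term is the minimax rate for known $T$, and (3) reaches it only when $N$ exceeds $\sigma^{-4}$. He leaves open the correct dependence on $N$, the case of unequal noise levels, and the treatment of more general operators.

The underlying question is how many examples are worth as much as the model. It matters most for physical systems whose equations are partly unknown, and there $T$ is usually nonlinear. We answer it for analytic operators. Put

$$N_*(r)=r^{-d/s}+\delta^2r^{-2(s+\beta+d)/s}.$$

Let $R_\ell(T,\sigma,r)$ be the minimax risk, for a loss $\ell$ with values in $[0,1]$, of a statistician who knows $T$ but whose data carry an additional deterministic error of size $r$. Theorem 1 provides an estimator such that, for every analytic $T$ and every $\Pi$,

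$$\mathbb E\,\ell(\hat f,f)\le R_\ell(T,\sigma,r)+CN^{\varepsilon}\,\frac{N_*(r)}{N}. \tag{4}$$

Here $\varepsilon>0$ is arbitrary, and the remainder is optimal up to the factor $N^\varepsilon$. For Lipschitz stable operators, the optimal $L^2$ error in probability is

$$\sigma^{\frac{2s}{2s+2\beta+d}}+N^{-\frac sd}+\Big(\frac{\delta^2}{N}\Big)^{\frac{s}{2(s+\beta+d)}}, \tag{5}$$

up to a factor $N^\varepsilon$ in the last two terms. The matching lower bound uses only linear operators, so nonlinearity does not change the exponents.

For $\delta\le\sigma$, the third term of (5) is dominated by the other two. The critical sample size is then

$$N=\sigma^{-\frac{2d}{2s+2\beta+d}},$$

which is the number of coefficients of $f$ that can be resolved when $T$ is known.

### 1.1. Inverse problems with unknown operator

The existing minimax theory concerns linear operators. Efromovich and Koltchinskii [13] use orthonormal training signals. Hoffmann and Reiß [17] and Trabs [25] observe a noisy version of the operator or of its parameter. Aspri, Korolev and Scherzer [5] develop a deterministic regularization theory from training pairs.

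The statistical theory of nonlinear problems, presented in [23], takes the forward map as known. Learned nonlinear inversion is surveyed in [22], and [19] gives guarantees for signals restricted to finite-dimensional sets. We know of no earlier minimax rates for (1)–(2) over a nonparametric class of nonlinear operators.

### 1.2. Why analytic operators

Some structure is needed, since Lipschitz or finitely differentiable operators cannot be learned at any algebraic rate [3]. The solution of an elliptic equation, on the other hand, depends analytically on its coefficients. One can be confident of this without knowing the remaining coefficients or the sources.

Analyticity is a property of the forward map, and the inverse may have only a Hölder or logarithmic modulus of continuity. Moreover, $T$ cannot be estimated uniformly on $\mathcal C$, because $\Pi$ may be degenerate. Inverting a learned surrogate can therefore produce spurious solutions in regions that the training data never visit. We avoid this by choosing, among all operators compatible with the training data, the one whose inverse problem is easiest.

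### 1.3. Literature on operator learning

Algebraic rates for learning a holomorphic forward map are proved in [2] for specific product distributions and in [24] for general distributions. Lower bounds in Hilbert spaces are given in [16]. The survey [10] asks for minimax rates that track the noise level, and Remark 2 obtains such a rate as a by-product.

On the approximation side, Cohen and DeVore [11] showed that holomorphic maps preserve algebraic decay of Kolmogorov widths with a loss of one in the exponent. Li and Zhang [20] recently reduced the loss to an arbitrarily small one by a dyadic block expansion. Our Proposition 1 is a form of their result, and the block idea is theirs. We include a short proof because we need explicit features that do not depend on the operator.

### 1.4. Contributions

Theorem 1 is the comparison (4), and Theorem 2 gives the rate (5) with its lower bound. Theorem 3 shows that empirical risk minimization over ReLU networks is optimal when the inverse is analytic. Theorem 4 shows that regression on fixed features fails without that assumption.

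The main statistical tool is Proposition 2. It bounds the generalization error of a function-valued network by the complexity of the same network with one scalar output. This removes the dependence on the output dimension that is identified as an obstacle in [4, Section 1.3].

### 1.5. Organization of the paper

Section 2 contains the assumptions, the results and the main line of the argument. Section 3 discusses limitations, and Section 4 contains the remaining proofs.

## 2. Results

### 2.1. Assumptions

The data space is a Hilbert space with orthonormal basis $(e_k)_{k\ge1}$, in which $W$ has independent standard normal coordinates. Let $P_m$ be the projection onto the first $m$ basis vectors. For $\beta\ge0$, let $H^\beta$ be the space with norm $\|u\|_\beta^2=\sum_kk^{2\beta/d}u_k^2$. For the trigonometric basis of $L^2(\mathbb T^d)$ these are the Sobolev spaces. For signals, $\|\cdot\|$ denotes the $L^2$ norm.

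Fix $A\ge1$ and $\rho\in(0,1]$. Constants $c,C$ may depend on $s,d,\beta,L,A,\rho$ and $\varepsilon$, but never on $N,\sigma,\delta,r,T,\Pi$ or the loss.

**Definition 1** (Analytic operators). The class $\mathcal T$ consists of the maps $T:\mathcal C\to H^\beta$ with the following properties.

(i) $T$ extends to a holomorphic map, bounded by $A$, from
$$\{f+h: f\in\mathcal C,\ h\in C(\mathbb T^d;\mathbb C),\ \|h\|_\infty<\rho\}$$
to the complexification of $H^\beta$.

(ii) $\|Tf-P_mTf\|_\beta\le Am^{-s/d}$ for all $f\in\mathcal C$ and $m\ge1$.

Condition (ii) says that $Tf$ has $s+\beta$ derivatives.

**Definition 2** (Subclasses). An operator $T\in\mathcal T$ belongs to $\mathcal T_{\rm st}$ if $\|f-g\|\le A\|Tf-Tg\|_\beta$ for all $f,g\in\mathcal C$.

It belongs to $\mathcal T_{\rm inv}$ if there is a holomorphic $L^2$-valued map $S$ on the complex $\rho$-neighbourhood of $T(\mathcal C)$ in $H^\beta$, bounded by $A$, such that $S(Tf)=f$ on $\mathcal C$.

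In the examples, $A$ is taken large and $\rho$ small.

**Example 1** (Linear operators). Every linear $T$ with $\|Tf\|_\beta\asymp\|f\|$ that satisfies (ii) lies in $\mathcal T_{\rm st}\cap\mathcal T_{\rm inv}$. Translation invariance is not needed, nor is a wavelet-vaguelette decomposition.

**Example 2** (A potential in an unknown medium). Let $Tf=u$ solve

$$-\nabla\cdot(a\nabla u)+(L+2+f)u=g\quad\text{on }\mathbb T^d.$$

Here $a$ and $g$ are unknown, lie in a bounded subset of $C^\infty$, and are bounded below by a positive constant. The Lax–Milgram lemma and elliptic regularity give (i) and (ii) with $\beta=2$. The maximum principle gives $u\ge c$.

If $\tilde u=T\tilde f$, then
$$(f-\tilde f)\tilde u=\nabla\cdot(a\nabla(u-\tilde u))-(L+2+f)(u-\tilde u),$$
so $T\in\mathcal T_{\rm st}$. For $d\le3$ we have $H^2\subset L^\infty$, and the map $S(u)=(g+\nabla\cdot(a\nabla u))/u-L-2$ shows that $T\in\mathcal T_{\rm inv}$.

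**Example 3** (Darcy and Calderón problems). For smooth $g$ of mean zero, the mean-zero solution of $-\nabla\cdot(e^f\nabla u)=g$ defines an element of $\mathcal T$ with $\beta=1$.

For $d\ge2$, take a ball and a cutoff $0\le\chi\le1$ supported in its interior. Let $Tf$ be the difference of the Dirichlet-to-Neumann maps for the conductivities $e^{\chi f}$ and $1$, viewed as a Hilbert–Schmidt operator as in [1]. Its entries in spherical harmonics decay geometrically, uniformly on the complex neighbourhood. Hence $T\in\mathcal T$ with $\beta=0$.

### 2.2. Formalization of the benchmark and the networks

**Definition 3** (Known-operator risk). A loss is a measurable map $\ell:L^2\times\mathcal C\to[0,1]$. For $r\ge0$, set

$$R_\ell(T,\sigma,r)=\inf_F\ \sup_{f\in\mathcal C,\ \|b\|_\beta\le r}\mathbb E\,\ell\big(F(Tf+b+\sigma W),f\big).$$

The infimum runs over all measurable rules $F$, which may depend on $T$. Thus $R_\ell(T,\sigma,0)$ is the usual minimax risk for the operator $T$.

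**Definition 4** (Networks). The class $\mathcal N(m,M,D)$ consists of the maps

$$F(Y)=\sum_l h_l(P_mY)\,u_l.$$

The $h_l$ are the units of a feedforward ReLU network, on any directed acyclic graph, with $m$ inputs, at most $M$ weights and biases, and depth at most $D$. The output weights $u_l\in L^2(\mathbb T^d)$ are arbitrary and are not counted in $M$. No bound is imposed on the size of any weight.

A network $\hat F$ is *$\eta$-approximately trained* if it minimizes $N^{-1}\sum_i\|F(Y_i)-f_i\|^2$ over this class up to an additive error $\eta$.

### 2.3. Main results

**Theorem 1.** *Let $\varepsilon>0$ and $r\in(0,1]$, and let $\ell$ be a loss. There is an estimator $\hat f$ such that, for every $T\in\mathcal T$ and every $\Pi$,*

$$\mathbb E\,\ell(\hat f,f)\le R_\ell(T,\sigma,r)+CN^{\varepsilon-1}N_*(r).$$

The comparison holds operator by operator. It therefore applies even where the known-operator risk has not been determined.

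**Corollary 1.** *Let $\sigma\to0$, $\delta\le\sigma$ and $N\ge\sigma^{-p}$ for a fixed $p>2(\beta+d)/s$. For any losses $\ell=\ell_\sigma$ there are estimators with*

$$\mathbb E\,\ell(\hat f,f)\le R_\ell(T,\sigma,0)+o(1),$$

*uniformly over $T\in\mathcal T$ and $\Pi$.*

Thus polynomially many examples recover the known-operator minimax risk with leading constant one, even for the Calderón problem.

Write $r_\sigma=\sigma^{2s/(2s+2\beta+d)}$. In the lower bounds, $A_0$ denotes a constant depending only on $s,d$ and $L$.

**Theorem 2.** *(a) For every $\varepsilon>0$ there is an estimator such that, for all $T\in\mathcal T_{\rm st}$, all $\Pi$ and all $r\in(0,1]$,*

$$\mathbb P(\|\hat f-f\|>r)\le C\,r_\sigma^2/r^2+CN^{\varepsilon-1}N_*(r), \tag{6}$$

$$\mathbb E\|\hat f-f\|^2\le Cr_\sigma^2+CN^\varepsilon\Big(N^{-\min\{1,2s/d\}}+(\delta^2/N)^{\frac{s}{s+\beta+d}}\Big). \tag{7}$$

*(b) Let $A\ge A_0$. There is $c>0$ such that, for every estimator and every $0<r\le c$,*

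$$\sup_{T,\Pi}\mathbb P(\|\hat f-f\|>r)\ge c\min\{1,N_*(r)/N\},$$

*where $T$ ranges over the linear operators in $\mathcal T_{\rm st}\cap\mathcal T_{\rm inv}$. If $r\le cr_\sigma$, the supremum is at least $c$. In particular, (7) is optimal up to the factor $N^\varepsilon$.*

**Remark 1.** Part (b) also shows that the remainder in Theorem 1 is optimal up to $N^\varepsilon$. Indeed, for $\sigma=0$ and $\ell=\mathbf 1\{\|\hat f-f\|>3Ar\}$, the benchmark vanishes on $\mathcal T_{\rm st}$.

The saturation at $1/N$ in (7) is caused by signals of probability about $1/N$. It does not appear in the error quantiles (5). For $\delta=\sigma$, the bound (7) improves the exponent of $N$ in (3) in the periodic setting, as anticipated in [4, Remark 9].

**Theorem 3.** *Let $\delta=\sigma$ and $\varepsilon\in(0,1)$. For a sufficiently large constant $C_0$, put*

$$m=\big\lfloor\min\{r_\sigma^{-d/s},N^{1-\varepsilon}\}\big\rfloor,\qquad M=C_0m^{1+\varepsilon/2},\qquad D=C_0\log^3(2m).$$

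*Every $m^{-2s/d}$-approximately trained $\hat F\in\mathcal N(m,M,D)$ satisfies, for all $T\in\mathcal T_{\rm inv}$, all $\Pi$ and all $t>0$,*

$$\mathbb P\Big(\|\hat F(Y)-f\|>t\big(r_\sigma+N^{-(1-\varepsilon)s/d}\big)\Big)\le Ct^{-2}+CN^{-\varepsilon/4}.$$

*The same holds if the hidden layers are frozen at explicit values that do not depend on $T$ or $\Pi$, and only the output weights are trained.*

In the second version, training is a linear least squares problem with $O(N)$ features. So Example 2 with $d\le3$ can be solved at the optimal rate without knowing or solving any differential equation.

That version is linear in the training signals, meaning that it has the form

$$\hat f=\sum_{i=1}^Nw_i(Y,Y_1,\dots,Y_N)\,f_i \tag{8}$$

with real weights. Ridge regression with a fixed scalar kernel, nearest neighbours and random features also have this form. Such methods cannot achieve Theorem 1.

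**Theorem 4.** *Let $\sigma=\delta=0$ and $A\ge A_0$. Consider all $\Pi$ and all $T\in\mathcal T$ with $\|f-g\|\le A\|Tf-Tg\|_\beta^{1/3}$ on $\mathcal C$. Some estimator has worst-case mean squared error at most $CN^{-c}$. Every estimator of the form (8) has worst-case mean squared error at least $c(\log N)^{-C}$.*

### 2.4. Structure of the proof

Fix a periodized orthonormal wavelet basis $(\psi_k)_{k\ge1}$ of regularity greater than $s$, ordered by resolution, with $\psi_1=1$. Its levels are $\Lambda_1=\{1,\dots,2^d\}$ and $\Lambda_j=\{2^{(j-1)d}<k\le2^{jd}\}$ for $j\ge2$.

Let $X$ be either $C(\mathbb T^d)$ with the system $(\psi_k)$, or $H^\beta$ with the orthonormal basis $(k^{-\beta/d}e_k)$. Write $x_k$ for the coordinates of $x\in X$ and $\Delta_j$ for the projection onto the coordinates in $\Lambda_j$. Put

$$K_B=\{x\in X:\|\Delta_jx\|_X\le B2^{-js}\text{ for all }j\}.$$

We use two standard facts [15, Section 4.3]. First, $\mathcal C\subset K_B$ for a constant $B$. Second,

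$$\Big\|\sum_{k\in\Lambda_j}x_k\psi_k\Big\|_{C^s}\le C2^{j(s+d/2)}\max_k|x_k|. \tag{9}$$

The first proposition says that all analytic maps are nearly linear in one common set of features.

**Proposition 1** (Approximation). *Let $0<a<s/d$ and $n\ge1$. There are functions $v_1,\dots,v_n:X\to[-1,1]$ with the following property. Let $K\subset K_B$, and let $S$ be a Hilbert-valued holomorphic map, bounded by $A$, on the complex $\rho$-neighbourhood of $K$. Then there are vectors $u_l$ with*

$$\sup_{x\in K}\Big\|S(x)-\sum_{l\le n}v_l(x)u_l\Big\|\le Cn^{-a}.$$

*Each $v_l$ is a product of at most $C\log(2n)$ factors. Each factor is a continuous, piecewise linear, $[-1,1]$-valued function of one coordinate, with at most four pieces. If $X=H^\beta$, one can take $\|u_l\|\le\exp(C\log^2(2n))$. Here $C$ also depends on $a$ and $B$.*

For the second proposition, let $Z$ be standard normal and put $\phi(z)=\mathbb P(z|Z|>1)$ for $z\ge0$. This function is increasing, and

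$$\phi(1)>\tfrac14,\qquad\phi(z)\le\min\{z^2,e^{-1/(2z^2)}\}. \tag{10}$$

Let $\mathcal H$ be a union of $Q$ classes of real functions. Assume that each class has pseudo-dimension at most $v$, where $v\ge1$, and is measurably parametrized by finitely many real numbers. Given a separable Hilbert space, let $\mathcal G$ consist of the finite sums $G=\sum_lh_lu_l$ with vectors $u_l$ in that space, where every linear combination of the $h_l$ lies in $\mathcal H$.

**Proposition 2** (Generalization). *Let $(x_i,y_i)$, $0\le i\le N$, be i.i.d., with $y_i$ in the Hilbert space. Let $\hat G\in\mathcal G$ be random, and assume that $(x_0,y_0)$ is independent of $(\hat G,(x_i,y_i)_{i\ge1})$. Then, for every $t>0$,*

$$\mathbb P(\|\hat G(x_0)-y_0\|>t)\le\frac8N\sum_{i=1}^N\mathbb E\,\phi\Big(\frac{\|\hat G(x_i)-y_i\|}{t}\Big)+C\,\frac{v\log N+\log Q}{N},$$

*where $C$ is universal.*

Together, these yield a confidence set for the operator.

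**Proposition 3** (Confidence set). *For $\varepsilon>0$ and $r\in(0,1]$ there is a set $\hat{\mathcal T}_r\subset\mathcal T$, determined by the training data and taking finitely many values, with the following properties for all $T\in\mathcal T$ and all $\Pi$. First, $\mathbb P(T\notin\hat{\mathcal T}_r)\le1/N$. Second, every finitely valued function $\hat T\in\mathcal T$ of the training data satisfies*

$$\mathbb P\big(\hat T\in\hat{\mathcal T}_r,\ \|\hat Tf-Tf\|_\beta>r\big)\le CN^{\varepsilon-1}N_*(r).$$

We now select the most favourable member of this set. This principle is familiar from adaptive control [18].

*Proof of Theorem 1.* For each nonempty value of $\hat{\mathcal T}_r$, fix an operator $\hat T$ in it and a rule $\hat F$ such that

$$\sup_{g\in\mathcal C,\ \|b\|_\beta\le r}\mathbb E_W\,\ell\big(\hat F(\hat Tg+b+\sigma W),g\big)\le\inf_{S\in\hat{\mathcal T}_r}R_\ell(S,\sigma,r)+\frac1N.$$

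Make a fixed arbitrary choice if the set is empty. Put $\hat f=\hat F(Y)$.

Consider the event that $T\in\hat{\mathcal T}_r$ and $\|\hat Tf-Tf\|_\beta\le r$. It is determined by $f$ and the training data. On it, $Y=\hat Tf+b+\sigma W$ with $b=Tf-\hat Tf$, so the conditional expected loss is at most $R_\ell(T,\sigma,r)+1/N$. By Proposition 3, the complement has probability at most $1/N+CN^{\varepsilon-1}N_*(r)$. The claim follows because $\ell\le1\le N_*(r)$. □

*Proof of Corollary 1.* A shift by $b$ changes the law of $Y$ by at most $\|b\|_0/\sigma$ in total variation. Hence $R_\ell(T,\sigma,r)\le R_\ell(T,\sigma,0)+r/\sigma$. Also $N_*(\sigma)\le2\sigma^{-2(\beta+d)/s}$. Apply Theorem 1 with $r=\sigma^{1+\varepsilon}$ and $\varepsilon$ sufficiently small. □

*Proof of Theorem 2(a).* Intersect $\mathcal T_{\rm st}$ with the sets $\hat{\mathcal T}_{2^{-k}}$ for $0\le k\le\lceil(s/d)\log_2N\rceil$. The intersection takes finitely many values, and it contains $T$ except with probability $C\log N/N$. Choose $\hat T$ in it, or a fixed member of $\mathcal T_{\rm st}$ if it is empty.

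Proposition 3 and the bound $N_*(r/2)\le CN_*(r)$ give

$$\mathbb P(\|\hat Tf-Tf\|_\beta>r)\le CN^{\varepsilon-1}N_*(r),\qquad0<r\le1. \tag{11}$$

For $r<N^{-s/d}$ this holds trivially. The error is at most $2A$. Moreover, $\int_0^1r\min\{1,\lambda r^{-p}\}\,dr$ is at most $C\lambda^{2/p}$ for $p>2$, and at most $C\lambda\log(e+1/\lambda)$ for $p\le2$. Integrating (11) and renaming $\varepsilon$ therefore gives

$$\mathbb E\|\hat Tf-Tf\|_\beta^2\le CN^\varepsilon\Big(N^{-\min\{1,2s/d\}}+(\delta^2/N)^{\frac s{s+\beta+d}}\Big). \tag{12}$$

Let $\hat u=P_mY$ with $m=\lfloor r_\sigma^{-d/s}\rfloor$, or $\hat u=Y$ if $\sigma=0$. For $\sigma>0$,

$$\mathbb E\|\hat u-Tf\|_\beta^2\le A^2m^{-2s/d}+\sigma^2m^{1+2\beta/d}\le Cr_\sigma^2,$$

and for $\sigma=0$ the left side vanishes. From a countable uniformly dense subset of $\mathcal C$, choose $\hat f$ to minimize $\|\hat Tg-\hat u\|_\beta$ over $g\in\mathcal C$ up to $N^{-s/d}$. The stability of $\hat T$ yields

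$$\|\hat f-f\|\le A\|\hat T\hat f-\hat Tf\|_\beta\le2A\|\hat Tf-Tf\|_\beta+2A\|\hat u-Tf\|_\beta+AN^{-s/d}.$$

Now (7) follows from (12). For $r\ge3AN^{-s/d}$, (6) follows from (11) and Markov's inequality. For smaller $r$ it is trivial. □

**Remark 2** (Learning the forward map). If $\hat T$ is chosen in $\mathcal T$ instead of $\mathcal T_{\rm st}$, then (12) holds for every $T\in\mathcal T$. Consider the Darcy problem of [24, Theorem 1.1], with conductivities in a ball of $H^{\mathfrak s}$ and $d\ge2$. Taking $\beta=0$, $\delta=1$ and $s$ close to $\mathfrak s-d/2$ gives any exponent below $(2\mathfrak s-d)/(2\mathfrak s+d)$. This exceeds the exponent $(2\mathfrak s+2-3d)/(2\mathfrak s+2-d)$ stated there for a network estimator.

## 3. Conclusion and outlook

In the worst case over training distributions, an unknown analytic operator needs essentially no more examples than an unknown linear one. For stable problems with $\delta\le\sigma$, about one example per resolvable coefficient is necessary and sufficient. For unstable problems, polynomially many examples still reproduce the known-operator risk.

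The results have several limitations. We do not know whether the factor $N^\varepsilon$ can be removed, and our constants grow very quickly as $\varepsilon\to0$. The parameters of the class are taken as known. The estimator of Theorem 1 is not computationally efficient, and the efficient method of Theorem 3 needs an analytic inverse and is analysed only in probability. Finally, the lower bounds use operators that are not translation invariant and unfavourable distributions. A particular pair $(T,\Pi)$ may need fewer examples.

## 4. Proofs

### 4.1. Approximation properties

*Proof of Proposition 1.* Choose $0<t<s$ and $d'>d$ with $t/d'=a$. We fix a large integer $j_0$ and a small mesh $h$ below, and put $k_0=2^{j_0d}$.

Identify a node $\omega\in h\mathbb Z^{k_0}$ with the element of $X$ having these first $k_0$ coordinates and all others zero. The functions

$$\chi_\omega(x)=\prod_{k\le k_0}\big(1-|x_k-\omega_k|/h\big)_+$$

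sum to one. Only finitely many of them are nonzero somewhere on $K_B$, and we keep only those nodes.

Let $x\in K$ with $\chi_\omega(x)\ne0$, and consider the holomorphic curve

$$x(z)=\omega+z\Big(\sum_{j\le j_0}\Delta_jx-\omega\Big)+\sum_{j>j_0}z^j\Delta_jx,\qquad|z|<2^t.$$

It satisfies $x(0)=\omega$ and $x(1)=x$. Moreover,

$$\|x(z)-x\|_X\le(1+2^t)\,C(j_0)\,h+B\sum_{j>j_0}(1+2^{jt})2^{-js}.$$

Choose first $j_0$ and then $h$ so that the right side is at most $\rho/2$. Then $z\mapsto S(x(z))$ is holomorphic and bounded by $A$ on the disc of radius $2^t$. By Cauchy's estimate, its Taylor polynomial of degree $J$, evaluated at $z=1$, is within $A\sum_{i>J}2^{-ti}\le C2^{-tJ}$ of $S(x)$.

We identify this polynomial. Put $w_k=1$ for $k\le k_0$, and $w_k=j$ for $k\in\Lambda_j$ with $j>j_0$. With $y_k=x_k-\omega_k$, the $k$-th coordinate of $x(z)-\omega$ is $z^{w_k}y_k$. Coordinates with $w_k>J$ contribute $O(z^{J+1})$ and can be dropped. Expanding $S$ at $\omega$ in the finitely many remaining coordinates shows that the value at $z=1$ is

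$$\sum_{\nu:\ \sum_kw_k\nu_k\le J}u_{\omega,\nu}\,y^\nu.$$

The $u_{\omega,\nu}$ are Taylor coefficients of $S$ at $\omega$, so they do not depend on $x$. Set them to zero if $\chi_\omega$ vanishes on $K$. Averaging with the weights $\chi_\omega(x)$ gives

$$\sup_{x\in K}\Big\|S(x)-\sum_{\omega,\nu}\chi_\omega(x)\,y^\nu\,u_{\omega,\nu}\Big\|\le C2^{-tJ}.$$

Whenever $x\in K$ and $\chi_\omega(x)\neq0$, we have $|y_k|\le\|x-\omega\|_X\le1$. We may therefore clip each $y_k$ to $[-1,1]$. The features $\chi_\omega y^\nu$ are then products of at most $k_0+J$ factors of the stated form, and they do not depend on $S$ or $K$.

To count them, let $q=2^{-d'}$. Then

$$\#\Big\{\nu:\sum_kw_k\nu_k\le J\Big\}\le q^{-J}\prod_k(1-q^{w_k})^{-1}\le C2^{d'J}.$$

The product converges because $\sum_j2^{jd}q^j<\infty$. Including the nodes, there are at most $C_12^{d'J}$ features. Take the largest $J$ with $C_12^{d'J}\le n$ and pad with zero functions. The error is then at most $Cn^{-a}$. If $n$ is too small to allow $J\ge1$, use the zero approximation.

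Finally, let $X=H^\beta$. Each multi-index $\nu$ has total degree at most $J$ and so involves at most $J$ coordinates. Cauchy's estimate on the polydisc of radius $\rho/(2J)$ in those coordinates gives $\|u_{\omega,\nu}\|\le A(2J/\rho)^J\le\exp(C\log^2(2n))$. □

### 4.2. Generalization bound

We pass from scalar to vector outputs by averaging over a Gaussian direction. This device goes back to Marcinkiewicz and Zygmund [21].

*Proof of Proposition 2.* Let $P$ be the law of $(x_0,y_0)$, and let $P_N$ denote, in this proof only, the empirical measure of the other $N$ pairs.

We use the relative deviation inequality of Vapnik and Chervonenkis [9, Theorem 5.1]. Suppose that a class of sets picks out at most $\mathsf S$ subsets of any $2N$ points. Then, with probability at least $1-4\mathsf Se^{-Nu/4}$, all its members $E$ satisfy

$$P(E)-P_N(E)\le\sqrt{uP(E)}.$$

This implies $P(E)-2P_N(E)\le u$.

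For a real sequence $\gamma$, put $\gamma(y)=\sum_k\gamma_ky_k$ in a fixed orthonormal basis, with value zero if the series diverges. Define

$$\Gamma(\gamma)=\sup_{h\in\mathcal H}\,(P-2P_N)\{(x,y):|h(x)-\gamma(y)|>t\}.$$

Each of these sets is the union of two threshold sets. By Sauer's lemma we may take $\mathsf S=Q(2N+1)^{2v}$. Integrating the tail bound gives

$$\mathbb E\,\Gamma(\gamma)\le C\,\frac{v\log N+\log Q}{N}\qquad\text{for every fixed }\gamma.$$

Now let $\gamma$ have independent standard normal entries. Fix $G=\sum_lh_lu_l\in\mathcal G$ and put $h_\gamma=\sum_l\gamma(u_l)h_l\in\mathcal H$. For every $(x,y)$, the variable $h_\gamma(x)-\gamma(y)$ is centred normal with variance $\|G(x)-y\|^2$. Therefore

$$\phi(\|G(x)-y\|/t)=\mathbb P_\gamma(|h_\gamma(x)-\gamma(y)|>t).$$

By Fubini's theorem, for every sample and all $G\in\mathcal G$,

$$(P-2P_N)\,\phi(\|G(x)-y\|/t)\le\mathbb E_\gamma\Gamma(\gamma).$$

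Insert $G=\hat G$, take expectations, and use $\mathbf 1\{z>t\}\le4\phi(z/t)$. □

### 4.3. The confidence set

The set is defined by pairwise tests on a net, in the manner of Le Cam and Birgé [8].

*Proof of Proposition 3.* If $r<N^{-s/d}$, take $\hat{\mathcal T}_r=\mathcal T$. Otherwise put $\tau=r/(7\sqrt{\log N})$, and let $a<s/d$ be chosen below.

**A finite net.** Take the features of Proposition 1 for $X=C(\mathbb T^d)$. Let $\mathcal V$ be the space of maps $\sum_{l\le n}v_lu_l$ on $\mathcal C$ with real $u_l\in P_mH^\beta$. Its dimension is at most $nm$.

By Proposition 1 and condition (ii), we can choose $n\le C\tau^{-1/a}$ and $m\le C\tau^{-d/s}$ so that every $S\in\mathcal T$ is uniformly within $\tau/2$ of $\mathcal V$. The volume bound for balls in finite-dimensional normed spaces then gives a finite set $\mathcal V_0\subset\mathcal V$ and a map $S\mapsto S^\circ\in\mathcal V_0$ with

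$$\sup_{g\in\mathcal C}\|Sg-S^\circ g\|_\beta\le\tau,\qquad\log|\mathcal V_0|\le Cnm\log N.$$

**The tests.** For $G,G'\in\mathcal V_0$, let $I=I(G,G')$ be the set of $i$ with $\|G'f_i-Gf_i\|_\beta>3\tau$. Define

$$Z(G,G')=\sum_{i\in I}\Big\langle P_mY_i-Gf_i,\ \frac{G'f_i-Gf_i}{\|G'f_i-Gf_i\|_\beta}\Big\rangle_\beta.$$

Given the training signals, the noise in this sum is centred normal with variance at most $\delta^2m^{2\beta/d}|I|$. Put

$$z^2=2\delta^2m^{2\beta/d}\log(2N|\mathcal V_0|^2).$$

Let $E$ be the event that, for all pairs, the noise has absolute value at most $z\sqrt{|I|}$. A union bound gives $\mathbb P(E^c)\le1/N$.

Accept $G$ if $Z(G,G')\le\tau|I|+z\sqrt{|I|}$ for all $G'\in\mathcal V_0$. Let $\hat{\mathcal T}_r$ consist of those $S\in\mathcal T$ for which $S^\circ$ is accepted. On $E$ the element $T^\circ$ is accepted, which proves the first claim.

Suppose that $E$ holds and $G$ is accepted, and take $G'=T^\circ$. Each summand of $Z(G,T^\circ)$ has mean at least $3\tau-\tau$. Thus
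$$2\tau|I|-z\sqrt{|I|}\le\tau|I|+z\sqrt{|I|},$$
and so

$$|I(G,T^\circ)|\le4z^2/\tau^2. \tag{13}$$

**Generalization.** Put $\hat G=\hat T^\circ-T^\circ$ on $E\cap\{\hat T\in\hat{\mathcal T}_r\}$, and $\hat G=0$ otherwise. Apply Proposition 2 with $x_i=f_i$, $x_0=f$, $y_i=0$ and $t=3\tau\sqrt{2\log N}$. The class $\mathcal H=\operatorname{span}(v_1,\dots,v_n)$ has pseudo-dimension at most $n$.

By (10) and (13), all but $4z^2/\tau^2$ of the terms $\phi(\|\hat Gf_i\|_\beta/t)$ are at most $1/N$. Hence

$$\mathbb P(\|\hat Gf\|_\beta>t)\le\frac CN\Big(\frac{z^2}{\tau^2}+n\log N\Big)\le\frac{C\log N}{N}\,\tau^{-1/a}\big(1+\delta^2\tau^{-2-(2\beta+d)/s}\big).$$

Since $r\ge N^{-s/d}$, taking $a$ close enough to $s/d$ bounds this by $CN^{\varepsilon-1}N_*(r)$.

On $E\cap\{\hat T\in\hat{\mathcal T}_r\}$ we have $\|\hat Tf-Tf\|_\beta\le\|\hat Gf\|_\beta+2\tau$. Since $t+2\tau\le r$, adding $\mathbb P(E^c)$ completes the proof. □

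### 4.4. Lower bounds

Define $T_0\psi_k=k^{-\beta/d}e_k$. This is a unitary map from $L^2$ onto $H^\beta$.

For a large level $j$, put $m=2^{jd-2}$ and choose $2m$ distinct wavelets $\varphi_1,\dots,\varphi_m,\varphi'_1,\dots,\varphi'_m$ with indices in $\Lambda_j$. Let $\kappa=c_02^{-j(s+d/2)}$. By (9), for small $c_0$ every combination of these wavelets with coefficients in $[-\kappa,\kappa]$ has $C^s$ norm at most $L/2$.

The next argument combines a hypercube of operators with the rare-event construction of [14].

*Proof of Theorem 2(b).* Let $p_0=\frac12\mathbb P(Z>1)$. Take the largest $j$ with $\kappa^2mp_0/2>r^2$. Then $2^{-js}\asymp r$, and $m$ is large when $r\le c$.

**The operators.** Let $(H_{ab})$ be an $m\times m$ Hadamard matrix. The functions $g_a=\sum_bH_{ab}\varphi_b$ are orthogonal, with $\|g_a\|^2=m$. For a sign matrix $\theta$, define

$$U_\theta g=g+\frac1m\sum_{a,b}\theta_{ab}\langle g,g_a\rangle\varphi'_b,\qquad T_\theta=T_0U_\theta.$$

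We have $(U_\theta-\mathrm{Id})^2=0$ and $\|U_\theta-\mathrm{Id}\|=\|\theta\|_{\rm op}/\sqrt m$, and $U_\theta$ preserves every wavelet level.

Call $\theta$ good if $\|\theta\|_{\rm op}\le C_2\sqrt m$. For a universal $C_2$, a uniformly random sign matrix is good with probability at least $1-2e^{-m}$ [26, Theorem 4.4.5]. For good $\theta$, both $U_\theta$ and its inverse are bounded by $1+C_2$. Hence $T_\theta\in\mathcal T_{\rm st}\cap\mathcal T_{\rm inv}$ when $A\ge A_0$.

**The distribution.** Put

$$V=\delta^22^{2(j-1)\beta}/\kappa^2,\qquad q=\min\Big\{1,\frac{m\max\{1,V\}}{2N}\Big\}.$$

Since $m\max\{1,V\}\asymp N_*(r)$, we have $q\ge c\min\{1,N_*(r)/N\}$. Under $\Pi$, the signal is zero with probability $1-q$. Otherwise it is

$$f=\kappa\Big(g_a+\sum_b\zeta_b\varphi'_b\Big),$$

with a uniform index $a$ and independent uniform signs $\zeta_b$.

**The error.** Draw $\theta$ uniformly, and condition on the test signal being nonzero. Give the estimator the noiseless value $T_\theta f$, which can only help. This reveals exactly $a$ and the sums $\zeta_b+\theta_{ab}$.

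Let $N_a$ be the number of training signals with index $a$. Each gives one observation of each $\theta_{ab}$, with independent Gaussian noise of variance at least $V$. Since $N_a$ is an integer with mean $qN/m$, Markov's inequality gives $N_a\le V$ with probability at least $1/2$. Condition on $a$ and on training signals for which this holds.

Fix $b$. With probability $1/2$, independently of $\theta_{ab}$, we have $\zeta_b+\theta_{ab}=0$. Guessing $\zeta_b$ then amounts to guessing $\theta_{ab}$ from its $N_a\le V$ noisy observations, because all remaining data are independent of these variables. That guess fails with probability at least $\mathbb P(Z>1)$.

So the sign of $\langle\hat f,\varphi'_b\rangle$ differs from $\zeta_b$ with probability at least $p_0$. It follows that, with probability at least $p_0/2$, a fraction at least $p_0/2$ of the signs is wrong. In that case $\|\hat f-f\|^2\ge\kappa^2mp_0/2>r^2$.

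Removing the conditioning gives

$$\mathbb P(\|\hat f-f\|>r,\ \theta\text{ good})\ge q\,(p_0/4-2e^{-m})\ge qp_0/8.$$

Some good $\theta$ therefore has at least this error probability, which proves the first claim.

**Test noise.** Take $T=T_0$ and $f=\kappa\sum_b\zeta_b\varphi'_b$. The training data are now independent of $(f,Y)$. If $r\le cr_\sigma$, then $\kappa\le\sigma2^{(j-1)\beta}$, so each sign is guessed wrongly with probability at least $\mathbb P(Z>1)$. The same counting argument proves the second claim.

For the mean squared error, use $\mathbb E\|\hat f-f\|^2\ge r^2\,\mathbb P(\|\hat f-f\|>r)$ with $r/c$ equal to each of $1$, $N^{-s/d}$, $(\delta^2/N)^{s/(2(s+\beta+d))}$ and $r_\sigma$. □

### 4.5. Trained networks

We use two results on ReLU networks.

- Multiplication on $[-1,1]^2$ can be approximated within $\eta\in(0,1/2)$ by a network with $O(\log(1/\eta))$ parameters [27, Proposition 3].
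- A fixed scalar-output architecture with $M$ parameters and depth $D$ has pseudo-dimension $O(MD\log M)$ [7].

*Proof of Theorem 3.* We first construct $F^*\in\mathcal N(m,M,D)$, with hidden layers independent of $T$ and $\Pi$, such that

$$\mathbb E\|F^*(Y)-f\|^2\le Cm^{-2s/d}. \tag{14}$$

If $m$ is below a constant, zero output weights suffice. We may therefore assume that $(A+2)m^{-s/d}\le\rho/2$.

Let $x=P_mY$, and let $\Omega$ be the event $\|P_mW\|_0^2\le4m$. It has probability at least $1-e^{-m/2}$. On $\Omega$, the choice of $m$ gives

$$\|x-P_mTf\|_\beta\le2\sigma m^{\beta/d+1/2}\le2m^{-s/d}.$$

Together with (ii), this shows that $\|x-Tf\|_\beta\le(A+2)m^{-s/d}$. Since $x$ has only $m$ nonzero coordinates, it also shows that $x\in K_B$ for a constant $B$.

Let $S$ be the left inverse in Definition 2. The Schwarz lemma gives, on $\Omega$,

$$\|S(x)-f\|\le(2A/\rho)\|x-Tf\|_\beta\le Cm^{-s/d}.$$

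Apply Proposition 1 with $X=H^\beta$, radius $\rho/2$, and

$$K=\{x\in K_B:\operatorname{dist}(x,T(\mathcal C))\le\rho/2\},\qquad n=\lceil m^{1+\varepsilon/4}\rceil,\qquad a=\frac{s/d}{1+\varepsilon/4}.$$

After taking real parts, we obtain $\|\sum_lv_l(x)u_l-f\|\le Cm^{-s/d}$ on $\Omega$, with $\|u_l\|\le\exp(C\log^2(2m))$.

Each factor of $v_l$ is represented exactly by a bounded number of ReLU units. Multiply the $O(\log 2m)$ factors successively with approximate products, clipping to $[-1,1]$ after each step. For any constant $C'$, this approximates $v_l$ uniformly within $\exp(-C'\log^2(2m))$, using $O(\log^3 2m)$ parameters and layers. Running these networks in parallel defines $F^*\in\mathcal N(m,M,D)$.

For large $C'$, the error $\|F^*(Y)-f\|$ is at most $Cm^{-s/d}$ on $\Omega$. Everywhere, it is at most $\exp(C\log^2(2m))$. Since $\mathbb P(\Omega^c)\le e^{-m/2}$, this proves (14).

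Because $\delta=\sigma$, the pairs $(P_mY_i,f_i)$ and $(P_mY,f)$ are i.i.d. In both versions of the theorem, the empirical risk of $\hat F$ exceeds that of $F^*$ by at most $m^{-2s/d}$. Its expectation is therefore at most $Cm^{-2s/d}$.

Apply Proposition 2 with $\mathcal H$ the scalar-output networks having the same admissible hidden layers. These have at most $2M$ parameters, and there are at most $\exp(CM\log M)$ graphs. Using $\phi(z)\le z^2$, we get

$$\mathbb P\big(\|\hat F(Y)-f\|>tm^{-s/d}\big)\le\frac C{t^2}+C\,\frac{MD\log M\log N}{N}.$$

The theorem follows from $M\le C_0N^{1-\varepsilon/2}$ and $m^{-s/d}\asymp r_\sigma+N^{-(1-\varepsilon)s/d}$. □

### 4.6. Estimators that are linear in the training signals

The lower bound uses the dimension argument of Barron [6], applied to parities as in [12].

*Proof of Theorem 4.* For the upper bound, use the loss $\min\{1,\|\hat f-f\|^2/(2L)^2\}$. Approximately minimizing the residual shows that $R_\ell(T,0,r)\le Cr^{2/3}$ on the class. Apply Theorem 1 with $r=N^{-s/(2d)}$ and $\varepsilon=1/4$, and project the estimate onto the $L^2$ ball of radius $L$.

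For the lower bound, keep $T_0,m,\kappa$ from Section 4.4, and let $\Lambda$ index the $2m$ chosen wavelets. Take the smallest sufficiently large $j$ with $2^m\ge2N$. Then $m$ is even and $m\le C\log N$.

**The operators.** Write $c_k(g)=\langle g,\psi_k\rangle$. For $I\subset\Lambda$ with $|I|=m-1$, let $U_I$ replace the first wavelet coefficient of $g$ by

$$c_1(g)^3-m^{-1/2}\sum_{k\in I}c_k(g)$$

and leave the others unchanged. The polynomial map $T_I=T_0U_I$ lies in $\mathcal T$.

If $h=\|U_Ig-U_Ig'\|$, then $|c_1(g)^3-c_1(g')^3|\le2h$. Since $|x-y|^3\le4|x^3-y^3|$ and $h$ is bounded, we obtain $\|g-g'\|\le Ch^{1/3}$. Thus $T_I$ belongs to the class when $A\ge A_0$.

**The distributions.** For independent uniform signs $\zeta=(\zeta_k)_{k\in\Lambda}$, let $\Pi_I$ be the law of

$$f=\kappa\sum_{k\in\Lambda}\zeta_k\psi_k+G_I(\zeta)\psi_1,\qquad G_I(\zeta)=\Big(\kappa m^{-1/2}\sum_{k\in I}\zeta_k\Big)^{1/3}.$$

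For large $j$ this signal lies in $\mathcal C$. The observation is $Y=\kappa\sum_k\zeta_kT_0\psi_k$, which does not depend on $I$. Given $Y_1,\dots,Y_N$, the first coefficient of an estimator (8) therefore lies in a space of functions of $\zeta$ that has dimension at most $N$ and does not depend on $I$.

**Correlation with parities.** Let $\pi_I(\zeta)=\prod_{k\in I}\zeta_k$. For real $y$ we have $y^{1/3}=c_*\int_0^\infty\sin(\xi y)\,\xi^{-4/3}d\xi$, with a constant $c_*>0$. Since $|I|$ is odd,

$$\mathbb E\Big[\pi_I\sin\Big(\xi\sum_{k\in I}\zeta_k\Big)\Big]=\pm\sin^{m-1}\xi,$$

with a sign that depends only on $m$. Moreover,

$$\int_0^\infty\frac{\sin^{m-1}\xi}{\xi^{4/3}}\,d\xi=\int_0^\pi\sin^{m-1}\xi\,\sum_{l\ge0}\frac{(-1)^l}{(\xi+l\pi)^{4/3}}\,d\xi\ge cm^{-1/2},$$

because the alternating sum is at least $\pi^{-4/3}-(2\pi)^{-4/3}$. Hence $b=\mathbb E[G_I\pi_I]$ does not depend on $I$ and satisfies

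$$|b|\ge c\kappa^{1/3}m^{-2/3}\ge c(\log N)^{-C}.$$

**Counting dimensions.** Project onto the span of the orthonormal parities of degree $m-1$. Since $G_I$ depends only on the signs in $I$, its projection is $b\pi_I$. The estimator's space projects to a subspace of dimension at most $N$.

The squared norms of the projections of all these $\pi_I$ onto that subspace sum to at most $N$. There are $\binom{2m}{m-1}\ge2^m\ge2N$ sets $I$. The mean squared error, averaged over $I$, is therefore at least $b^2/2$. □

## References

[1] K. Abraham and R. Nickl. On statistical Calderón problems. *Math. Stat. Learn.* 2 (2019).

[2] B. Adcock, N. Dexter and S. Moraga. Optimal deep learning of holomorphic operators between Banach spaces. *NeurIPS* (2024).

[3] B. Adcock, G. Maier and R. Parhi. Towards sharp minimax risk bounds for operator learning. arXiv:2512.17805.

[4] M. del Álamo. Deep learning for inverse problems with unknown operator. *Electron. J. Stat.* 17 (2023).

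[5] A. Aspri, Y. Korolev and O. Scherzer. Data driven regularization by projection. *Inverse Problems* 36 (2020).

[6] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39 (1993).

[7] P. L. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *J. Mach. Learn. Res.* 20 (2019).

[8] L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* 65 (1983).

[9] S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9 (2005).

[10] S. Brugiapaglia, N. R. Franco and N. H. Nelsen. A short tour of operator learning theory: convergence rates, statistical limits, and open questions. arXiv:2603.00819.

[11] A. Cohen and R. DeVore. Kolmogorov widths under holomorphic mappings. *IMA J. Numer. Anal.* 36 (2016).

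[12] A. Daniely and E. Malach. Learning parities with neural networks. *NeurIPS* (2020).

[13] S. Efromovich and V. Koltchinskii. On inverse problems with unknown operators. *IEEE Trans. Inform. Theory* 47 (2001).

[14] A. Ehrenfeucht, D. Haussler, M. Kearns and L. Valiant. A general lower bound on the number of examples needed for learning. *Inform. and Comput.* 82 (1989).

[15] E. Giné and R. Nickl. *Mathematical Foundations of Infinite-Dimensional Statistical Models.* Cambridge University Press, 2016.

[16] L. D. Hoang, S. Wang and J. Zech. Minimax operator learning for holomorphic maps between Hilbert spaces. arXiv:2610.07295.

[17] M. Hoffmann and M. Reiß. Nonlinear estimation for linear inverse problems with error in the operator. *Ann. Statist.* 36 (2008).

[18] P. R. Kumar and A. Becker. A new family of optimal adaptive controllers for Markov chains. *IEEE Trans. Automat. Control* 27 (1982).

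[19] A. F. Lerma Pineda and P. C. Petersen. Deep neural networks can stably solve high-dimensional, noisy, non-linear inverse problems. *Anal. Appl.* 21 (2023).

[20] Y. Li and G. Zhang. Nearly optimal Kolmogorov widths under holomorphic mappings. arXiv:2608.05581.

[21] J. Marcinkiewicz and A. Zygmund. Quelques inégalités pour les opérations linéaires. *Fund. Math.* 32 (1939).

[22] N. H. Nelsen and Y. Yang. Operator learning meets inverse problems: a probabilistic perspective. arXiv:2508.20207.

[23] R. Nickl. *Bayesian Non-linear Statistical Inverse Problems.* EMS Press, 2023.

[24] N. Reinhardt, S. Wang and J. Zech. Statistical learning theory for neural operators. arXiv:2412.17582, version of December 2024.

[25] M. Trabs. Bayesian inverse problems with unknown operators. *Inverse Problems* 34 (2018).

[26] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

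[27] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94 (2017).
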